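\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bo}{\beta^{o}}
\newcommand{\bh}{\hat{\beta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Best-Subset Recovery in Generalized Linear Models:\\ A Short Proof and a Correction via the Oracle Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zhu et al.\ (2023) states that, in a sparse generalized linear model, the splicing algorithm tuned by an information criterion returns the true support with probability $1-O(p^{-\alpha})$. We show that the statement needs a correction, and we give a short proof of the corrected statement. The need is shown by an orthogonal design that meets every printed assumption and on which the algorithm fails with probability tending to one. What is missing is control of the off-diagonal blocks of the Hessian. Our proof compares every fit with the oracle estimator. It uses one union bound, examines the algorithm at one support size, and excludes underfitting and overfitting by one inequality. For linear models, for models close to them, and under both numerical sufficient conditions of the original paper, it proves the theorem exactly as printed. In those cases it is enough to exchange one pair of variables at a time.
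\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), independent responses $y_1,\ldots,y_n$ have densities $\exp\{y_ix_i^\top\beta^*-b(x_i^\top\beta^*)\}$ with respect to a fixed measure. The predictors $x_i\in\mathbb{R}^p$ are given, $b$ is a known convex function, and $\mathbb{E}y_i=b'(x_i^\top\beta^*)$. The Gaussian linear model has $b(\theta)=\theta^2/2$. Up to an additive constant, the negative log-likelihood is
\[
l_n(\beta)=\sum_{i=1}^n\{b(x_i^\top\beta)-y_ix_i^\top\beta\}.
\]
When $\beta^*$ is sparse, best-subset selection estimates its support by minimizing $l_n$ over vectors with at most $s$ nonzero entries. Information criteria can choose $s$ consistently \citep{chen2012,fantang2013}. The minimization is intractable in general, so one wants guarantees for the set that a practical algorithm returns.

One line of work studies splicing, which exchanges the least useful active variables for the most promising inactive ones. It was introduced for linear models by \citet{zhu2020}, and carried over to groups of variables by \citet{zhang2023}, to GLMs by \citet{zhu2023}, and to single index models by \citet{tang2023}. \citet{zhu2024} treat general objectives at a given sparsity level, with unweighted scores and exchanges of every size. These analyses estimate the effect of exchanging a suitably chosen block of variables.

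A second line studies the replacement of a single variable \citep{shalev2010,jain2011}. The closest result is that of \citet{axiotis2020}, who analyze this method for general losses, including at the true sparsity level. Their algorithm has no Hessian weights, no acceptance threshold and no choice of model size, but its basic descent step is the one we use.

\subsection{Our Proposal and Contributions}

Our subject is Theorem~1 of \citet{zhu2023}, the consistency of best-subset recovery. We propose to measure all losses from the oracle estimator, that is, the fit on the true support. We need only that its nonzero entries are large and that its gradient is small. \citet{fanxuezou2014} use the same two properties for folded concave penalties. The contributions are as follows.
\begin{itemize}
\item We show that the theorem is false as printed (Theorem~\ref{thm:counter}), so no proof of the unamended statement exists. Its assumptions limit the correlations of the predictors, whereas the algorithm responds to correlations weighted by $b''$.
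\item We add a hypothesis on the weighted correlations and give a short proof of the original conclusion, for every exponent $\alpha$ (Theorem~\ref{thm:main}). All original rates and constants are kept. The hypothesis has two versions, one for an arbitrary maximum splicing size and one for the case where all sizes are tried.
\item We show that nothing has to be added when the curvature constant $c_0$ is at least $0.97$, or under either numerical sufficient condition given by \citet{zhu2023} (Corollary~\ref{cor:printed}).
\end{itemize}
The only outside result used, beyond calculus and linear algebra, is Hoeffding's inequality.

\subsection{Organization and Notations}

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the assumptions and results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} records what is left open.

The design $X=(x_1,\ldots,x_n)^\top$ has $p\ge2$ columns $X_j$, normalized by $\|X_j\|^2=n$. Here $\|\cdot\|$ is the Euclidean or operator norm. Index sets as subscripts select subvectors and submatrices, $e_j$ is the $j$-th coordinate vector, and $b',b''$ act entrywise on vectors. We put $L=l_n/n$ and
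\[
G=X^\top X/n,\qquad H(\beta)=\nabla^2L(\beta)=X^\top\diag\{b''(X\beta)\}X/n.
\]
Let $\A^*=\supp(\beta^*)$, $s^*=|\A^*|$, $\vartheta=\min_{j\in\A^*}|\beta^*_j|$, $\lambda=\sqrt{(\log p)/n}$ and $W=y-\mathbb{E}y$. The \emph{fit} on a set $\A$ is the minimizer of $L$ among vectors supported in $\A$. The oracle estimator $\bo$ is the fit on $\A^*$. Its gradient $g=\nabla L(\bo)$ satisfies $g_{\A^*}=0$.

\section{Algorithm}\label{sec:alg}

The two procedures below are Algorithms~1 and~2 of \citet{zhu2023}.

\subsection{Splicing Method for GLM}

Let $\A$ be an active set of size $s$, with fit $\bh$ and gradient $d=\nabla L(\bh)$, so that $d_\A=0$. The backward and forward sacrifices are, up to a common factor,
\[
\xi_j=H_{jj}(\bh)\,\bh_j^2\quad(j\in\A),\qquad \zeta_j=d_j^2/H_{jj}(\bh)\quad(j\notin\A).
\]
The \emph{$k$-th candidate} is $(\A\setminus S_{k,1})\cup S_{k,2}$. Here $S_{k,1}$ consists of the $k$ active indices with smallest $\xi_j$, and $S_{k,2}$ of the $k$ inactive indices with largest $\zeta_j$, with ties broken arbitrarily. The procedure BESS-GLM tries $k=1,\ldots,k_{\max}$, where $1\le k_{\max}\le s$. It moves to the first candidate whose fit lowers $l_n$ by more than a threshold $\tau_s>0$, and repeats until there is none. It terminates because no set can be visited twice.

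\subsection{Adaptive Best-Subset Selection}

The procedure ABESS runs BESS-GLM for $s=1,\ldots,s_{\max}$ and obtains sets $\hat\A_s$ with fits $\bh_{(s)}$. The first run starts from the index maximizing $|\nabla_jL(0)|$. Each later run starts from the previous output together with the inactive index of largest absolute gradient. ABESS returns $(\bh_{(\hat s)},\hat\A_{\hat s})$, where $\hat s$ is the smallest minimizer of $F(\bh_{(s)})$ and
\[
F(\beta)=l_n(\beta)+|\supp(\beta)|\log p\log\log n .
\]

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Assumptions}

Let $m_s$ and $M_s$ be the smallest and largest eigenvalues among principal submatrices of $G$ of order at most $s$. Let $\nu_s$ be an upper bound for $\|G_{BB'}\|$ over disjoint sets $B,B'$ of size at most $s$. The assumptions of \citet{zhu2023} are the following, where constants do not depend on $n$.
\begin{enumerate}[label=(A\arabic*)]
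\item $c_0\le b''\le1/c_0$ and $|b'''|\le1/c_0$, for a constant $c_0\in(0,1]$.
\item $\mathbb{P}(|W_i|\ge t)\le c_1\exp(-c_2t^2)$ for all $i$ and $t>0$, with constants $c_1,c_2>0$.
\item $m_{2s}$ and $M_{2s}$ lie between two positive constants.
\item $C_1<(1-\Delta)C_2$ for a constant $\Delta\in(0,1)$, where $r=\nu_s/(c_0^2m_s)$ and
\begin{align*}
C_1&=\frac{r^2}{c_0^2}\Big(\frac{M_s}{2c_0}+c_0m_sr^2+\frac{M_sr^2}{2c_0}\Big)\big[(2+\Delta+2r)^2+(2+\Delta)^2\big],\\
C_2&=\frac{c_0m_s}{2}-c_0m_sr^2-\frac{M_sr^2}{2c_0}.
\end{align*}
\item $s\log p\log\log n=o(n\vartheta^2)$.
\item $\tau_s=\Theta(s\log p\log\log n)$.
\item $s_{\max}=O\big((n/\log p)^{1/4}\big)$.
\item $\max_{i,j}|x_{ij}|\le c_3$ for a constant $c_3$.
\end{enumerate}
It is understood that $1\le s^*\le s_{\max}$ and that (A3)--(A6) concern the sizes $s\le s_{\max}$. We use (A4)--(A6) only at $s=s^*$. The original writes (A4) as $C_1/\{(1-\Delta)C_2\}<1$, with both factors of the denominator tacitly positive. It takes the smallest $\nu_s$ and permits cruder bounds for $m_s,M_s$; our version includes these choices. We take (A1) to hold on $\mathbb{R}$ and treat a bounded range in Remark~\ref{rem:range}.

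Assumption (A1) gives
\begin{equation}\label{eq:sandwich}
c_0G\preceq H(\beta)\preceq G/c_0\qquad\text{for all }\beta .
\end{equation}
With (A3), this shows that all fits of size at most $s_{\max}$ exist and are unique. It does \emph{not} bound the off-diagonal blocks of $H(\beta)$ by $\nu_s/c_0$, because reweighting the rows can destroy the orthogonality of two columns. We therefore define
\[
\omega_s=\sup\big\{\|H_{BB'}(\beta)\|:\ |\supp(\beta)|\le2s,\ B\cap B'=\varnothing,\ |B|,|B'|\le s\big\}
\]
and add one assumption.
\begin{enumerate}[label=(A\arabic*),start=9]
\item At $s=s^*$, at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\omega_s\le0.4\,c_0^5m_s$, with $k_{\max}$ arbitrary;
\item $\omega_s\le\nu_s/c_0$ and $k_{\max}=s$.
\end{enumerate}
\end{enumerate}
Version (b) appears to be what the original argument presupposes. The constants $C_1,C_2$ have the form that this bound on $\omega_s$ produces, and the proof sketch there chooses the splicing size freely. Since $\nu_s$ may be any upper bound, the inequality in (b) only asks that (A4) remain true when $\nu_s$ is raised to $\max\{\nu_s,c_0\omega_s\}$.

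\subsection{Statistical Guarantees: Support Recovery}

The first lemma contains all the probability in the proof and does not involve the algorithm.

\begin{lemma}\label{lem:oracle}
Assume (A1)--(A3), (A7) and (A8). For every $\alpha>0$ there is a constant $K$ such that, with probability at least $1-p^{-\alpha}$,
\begin{equation}\label{eq:event}
\|\bo-\beta^*\|\le K\sqrt{s^*}\,\lambda\qquad\text{and}\qquad\|g\|_\infty\le K\lambda .
\end{equation}
\end{lemma}

The second lemma is deterministic. It says that every wrong set of the right size can be improved.

\begin{lemma}\label{lem:splice}
Assume (A1), (A3)--(A5), (A9) and \eqref{eq:event}. There is a constant $\eta>0$ such that, for all large $n$, every set $\A\ne\A^*$ of size $s^*$ has a candidate with $k\le k_{\max}$ whose fit lowers $L$ by at least $\eta\vartheta^2$. Under (A9a), one can take $k=1$.
\end{lemma}

\begin{theorem}[Consistency of best-subset recovery]\label{thm:main}
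Assume (A1)--(A9). For every $\alpha>0$ and all sufficiently large $n$, ABESS returns $\hat\A_{\hat s}=\A^*$ and $\bh_{(\hat s)}=\bo$ with probability at least $1-p^{-\alpha}$.
\end{theorem}

Put $\kappa_s=\max\{1-m_{2s},M_{2s}-1\}$. \citet{zhu2023} illustrate (A4) with two sufficient conditions, $\{c_0=1,\ \kappa_s\le0.183\}$ and $\{c_0\ge0.9,\ \kappa_s\le0.1\}$. The next result covers both.

\begin{corollary}\label{cor:printed}
The conclusion of Theorem~\ref{thm:main} holds under (A1)--(A8), for every $k_{\max}\ge1$, in each of the following cases:
(i) $c_0\ge0.97$;
(ii) $c_0\ge0.9$ and $\kappa_{s^*}\le0.1$;
(iii) $\omega_{s^*}\le c_0\nu_{s^*}$.
\end{corollary}

For small $c_0$, some addition to (A1)--(A8) is unavoidable.

\begin{theorem}\label{thm:counter}
There is a sequence of GLMs with $n,p\to\infty$, $s^*=1$ and $G=I$ that satisfies (A1)--(A8) and for which $\mathbb{P}(\hat\A_{\hat s}=\A^*)\to0$, whatever the choice of $k_{\max}$.
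\end{theorem}

\begin{remark}\label{rem:range}
In logistic regression, (A1) holds only on a bounded interval $J$, and \citet{zhu2023} suppose that all fits are bounded. Let $J$ be closed and contain $0$ and every $x_i^\top\beta^*$. Continue $b$ outside $J$ by its second-order Taylor polynomials at the endpoints. If the fitted linear predictors lie in $J$, no step of the algorithm changes. Our proof uses $b'''$ only through the Lipschitz constant of $b''$, so it applies to the continued function, with $\omega_s$ computed for that function.
\end{remark}

\subsection{A Sketch of the Proofs}

The route described in Section~3.4 of \citet{zhu2023} measures losses from $\beta^*$. It proves a screening property at every size $s\ge s^*$, using upper and lower loss estimates with random error terms. It then treats $s<s^*$ and $s>s^*$ separately, and the latter case requires higher derivatives of the likelihood on overfitted models. The details are deferred to a supplement that does not accompany the arXiv version and that we have not seen.

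Three observations shorten this route. First, $\bo$ minimizes $F$ over \emph{all} $s_{\max}$-sparse vectors, by a coordinatewise bound that uses only strong convexity and \eqref{eq:event}. Restricted global optimality of this kind is known for concave penalties \citep{fanlv2011,zhangzhang2012}. Here it makes the behavior of the algorithm at sizes $s\ne s^*$ irrelevant, and no overfitted likelihood has to be expanded. Second, at size $s^*$ the noise enters only through $g$, which is negligible against a single missing coefficient. Third, under (A9a), one gradient step shows that a single exchange succeeds.

The block exchange of the earlier splicing papers is needed only for (A9b). A reader interested in Corollary~\ref{cor:printed} can skip it.

\section{Proofs}\label{sec:proofs}

Throughout, $s=s^*$, and we drop this subscript from $m_s,M_s,\nu_s,\omega_s$. We write $\mu=c_0m$ and $\rho=\omega/\mu$. Thus (A9a) reads $\rho\le0.4c_0^4$, and the inequality in (A9b) reads $\rho\le r$.

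We use Hoeffding's inequality for independent centered sub-Gaussian variables \citep[Theorem~2.6.3]{vershynin2018}. Under (A2), there is $c_4>0$, depending only on $c_1,c_2$, such that for every fixed $z\ne0$ and $t>0$,
\begin{equation}\label{eq:hoeffding}
\mathbb{P}(|z^\top W|>t)\le2\exp(-c_4t^2/\|z\|^2).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:oracle}}

We first remove from each column its projection on the true columns, as in the decorrelated score of \citet{ningliu2017}. Let $D=\diag\{b''(X\beta^*)\}$ and write
\[
X_j=X_{\A^*}v_j+z_j,\qquad X_{\A^*}^\top Dz_j=0 .
\]
By Pythagoras' theorem for the inner product defined by $D$, both summands have Euclidean norm at most $\sqrt n/c_0$. Hence $\|v_j\|\le1/(c_0\sqrt m)$, and (A8) gives $\|z_j\|_\infty\le c_3(1+\sqrt s\,\|v_j\|)=O(\sqrt s)$.

The vectors $z_j$ are deterministic. By \eqref{eq:hoeffding}, the $2p$ numbers $|X_j^\top W|$ and $|z_j^\top W|$ are all at most $K_0n\lambda$, except with probability $4p\exp(-c_4c_0^2K_0^2\log p)$. This is at most $p^{-\alpha}$ for a large constant $K_0$. We work on the complementary event.

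Let $\delta=\bo-\beta^*$. Since $\delta^\top g=0$, inequality \eqref{eq:sandwich} gives
\[
\mu\|\delta\|^2\le c_0\,\delta^\top G\delta\le\delta^\top\{g-\nabla L(\beta^*)\}=\delta^\top X^\top W/n\le K_0\sqrt s\,\lambda\|\delta\| .
\]
So $\|\delta\|=O(\sqrt s\,\lambda)$ and $\delta^\top G\delta=O(s\lambda^2)$. By Taylor's theorem, the residual is
\[
b'(X\bo)-y=-W+DX\delta+R,\qquad\|R\|_1\le\|X\delta\|^2/(2c_0)=O(ns\lambda^2).
\]
The residual is orthogonal to the columns of $X_{\A^*}$, and $z_j^\top DX\delta=0$. Therefore
\[
|g_j|=\frac{|z_j^\top\{b'(X\bo)-y\}|}{n}=\frac{|z_j^\top(R-W)|}{n}\le K_0\lambda+O(s^{3/2}\lambda^2).
\]
This is $O(\lambda)$ uniformly in $j$, because $s^2\lambda=O(1)$ by (A7). \qed

\subsection{Proof of Lemma~\ref{lem:splice}}

\paragraph{The constants.}
Dropping positive terms from $C_1$, and using $M/c_0\ge\mu$ in $C_2$, we obtain from (A4) that
\begin{equation}\label{eq:A4}
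\frac{2M}{c_0^3}\,r^2\{1+(1+r)^2\}<(1-\Delta)\frac{\mu}{2}(1-3r^2).
\end{equation}
In particular $4r^2\{1+(1+r)^2\}<c_0^4(1-3r^2)$, which forces $r<c_0^2/\sqrt8$ and $r<0.28$.

Next we use the standard decoupling identity. Split the support of an $s$-sparse unit vector $v$ into $B$ and $B'$ by fair coin tosses. Since $G$ has unit diagonal, $|v^\top Gv-1|=4\,|\mathbb{E}\,v_B^\top G_{BB'}v_{B'}|\le2\nu$. Thus $1-2\nu\le m\le1\le M\le1+2\nu$. As $\nu\le rm<0.28m$,
\begin{equation}\label{eq:constants}
1+\nu\le m+3\nu\le2m,\qquad M\le m+4\nu\le2.12\,m .
\end{equation}

\paragraph{The basic estimate.}
By \eqref{eq:event} and (A5), for large $n$,
\begin{equation}\label{eq:min}
|\bo_j|\ge\vartheta/2\qquad(j\in\A^*).
\end{equation}
Let $\bh$ and $d$ be the fit and gradient on $\A$. The missing set $T=\A^*\setminus\A$ and the false set $U=\A\setminus\A^*$ have the same size $k\ge1$. Put
\[
u=\bh-\bo,\qquad a=\|u_T\|=\|\bo_T\|\ge\sqrt k\,\vartheta/2 .
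\]
Then $u$ is supported in $\A\cup T$, and $u_U=\bh_U$. For $|B|\le s$ we have $\|g_B\|\le K\sqrt s\,\lambda=o(a)$. This and all later $o(\cdot)$ terms are uniform in $\A$, $B$ and the data satisfying \eqref{eq:event}.

We have $d=g+\bar Hu$ with $\bar H=\int_0^1H(\bo+tu)\,dt$. Hence, for every $B$ with $|B|\le s$,
\begin{equation}\label{eq:basic}
\|d_B-\bar H_{BB}u_B\|\le\omega\big(\|u_{\A\setminus B}\|+\|u_{T\setminus B}\|\big)+o(a),\qquad\bar H_{BB}\succeq\mu I .
\end{equation}
Taking $B=\A$, where $d_\A=0$, and then $B=T$ gives
\begin{equation}\label{eq:two}
\|u_\A\|\le\rho a+o(a),\qquad\|d_T\|\ge\mu(1-\rho^2)a-o(a).
\end{equation}
Finally, $c_0\le H_{jj}(\bh)\le1/c_0$, so the sacrifices satisfy
\begin{equation}\label{eq:rank}
\xi_i\le\xi_j\ \Longrightarrow\ |\bh_i|\le|\bh_j|/c_0,\qquad\zeta_i\le\zeta_j\ \Longrightarrow\ |d_i|\le|d_j|/c_0 .
\end{equation}

\paragraph{Under (A9a): exchange one pair.}
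Let the first candidate drop $i$ and add $j$. Put $\Lambda=2m/c_0$. By \eqref{eq:sandwich} and \eqref{eq:constants}, every $2\times2$ principal submatrix of every $H(\beta)$ has norm at most $(1+\nu)/c_0\le\Lambda$. The vector $\tilde\beta=\bh-\bh_ie_i-(d_j/\Lambda)e_j$ is supported in the candidate. Since $d_i=0$,
\[
L(\bh)-L(\tilde\beta)\ge\frac{d_j^2}{\Lambda}-\frac\Lambda2\Big(\bh_i^2+\frac{d_j^2}{\Lambda^2}\Big)=\frac{d_j^2-\Lambda^2\bh_i^2}{2\Lambda}.
\]
Use \eqref{eq:rank} to compare $j$ with the $k$ members of $T$, and $i$ with the $k$ members of $U$. With \eqref{eq:two} and $\rho\le0.4c_0^4$, this gives
\[
|d_j|\ge\frac{c_0\|d_T\|}{\sqrt k}\ge\{0.84-o(1)\}\frac{c_0^2ma}{\sqrt k},\qquad
\Lambda|\bh_i|\le\frac{\Lambda\|u_\A\|}{c_0\sqrt k}\le\{0.8+o(1)\}\frac{c_0^2ma}{\sqrt k}.
\]
So the loss falls by at least a positive constant times $a^2/k\ge\vartheta^2/4$. Refitting on the candidate can only lower it further.

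\paragraph{Under (A9b): exchange $k$ pairs.}
The $k$-th candidate omits exactly the true variables in $P=S_{k,1}\cap\A^*$ and $Q=T\setminus S_{k,2}$. The set $U\setminus S_{k,1}$ has the same size as $P$. So \eqref{eq:rank} gives $\|\bh_P\|\le\|u_\A\|/c_0$, and
\[
\|\bo_P\|\le\|\bh_P\|+\|u_\A\|\le2ra/c_0+o(a).
\]
The right side of the first inequality in \eqref{eq:basic} is at most $\Gamma=\mu r(1+r)a+o(a)$. The set $Q'=S_{k,2}\setminus T$ has the same size as $Q$, and $u_{Q'}=0$. So \eqref{eq:rank} and \eqref{eq:basic} give $\|d_Q\|\le\|d_{Q'}\|/c_0\le\Gamma/c_0$, and
\[
\|\bo_Q\|=\|u_Q\|\le(\|d_Q\|+\Gamma)/\mu\le2r(1+r)a/c_0+o(a).
\]
Let $\tilde\beta$ be $\bo$ with its entries in $P\cup Q$ set to zero. It is supported in the candidate. By $g_{\A^*}=0$ and \eqref{eq:A4},
\[
L(\tilde\beta)-L(\bo)\le\frac{M}{2c_0}\|\bo_{P\cup Q}\|^2\le(1-\Delta)\frac\mu2(1-3r^2)a^2+o(a^2).
\]
On the other hand, $g^\top u=g_U^\top u_U=o(a^2)$ and $u^\top Gu\ge ma^2-2\nu a\|u_\A\|$, so
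\[
L(\bh)-L(\bo)\ge g^\top u+\frac{c_0}{2}u^\top Gu\ge\frac\mu2(1-2r^2)a^2-o(a^2).
\]
Subtracting and using $r<0.28$, we get $L(\bh)-L(\tilde\beta)\ge\Delta\mu a^2/4\ge\Delta\mu\vartheta^2/16$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event \eqref{eq:event}, with $n$ large. By (A5) and (A6), $n\eta\vartheta^2>\tau_{s^*}$. By Lemma~\ref{lem:splice}, the run of size $s^*$ can stop only at $\A^*$, wherever it starts. Thus $\hat\A_{s^*}=\A^*$ and $\bh_{(s^*)}=\bo$.

Let $\beta$ be any vector whose support $S$ has at most $s_{\max}$ elements. Put $u=\beta-\bo$ and $\mu_0=c_0m_{2s_{\max}}$. By \eqref{eq:sandwich},
\[
L(\beta)-L(\bo)\ge\sum_{j\in S\cup\A^*}\Big(g_ju_j+\frac{\mu_0}2u_j^2\Big).
\]
For $j\in\A^*$ we have $g_j=0$, so the summand is nonnegative. For $j\in\A^*\setminus S$ it is at least $\mu_0\vartheta^2/8$, by \eqref{eq:min}. For $j\in S\setminus\A^*$ it is at least $-g_j^2/(2\mu_0)\ge-K^2\lambda^2/(2\mu_0)$. Adding the penalties gives
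\begin{align*}
F(\beta)-F(\bo)\ge{}&|\A^*\setminus S|\Big(\frac{\mu_0n\vartheta^2}{8}-\log p\log\log n\Big)\\
&+|S\setminus\A^*|\Big(\log\log n-\frac{K^2}{2\mu_0}\Big)\log p .
\end{align*}
Both brackets are positive for large $n$, by (A3) and (A5). So $F(\beta)\ge F(\bo)$, with strict inequality unless $S=\A^*$. Hence $\hat s=s^*$. \qed

\subsection{Proof of Corollary~\ref{cor:printed}}

We check $\rho\le0.4c_0^4$, using the consequences of (A4) recorded in and between \eqref{eq:A4} and \eqref{eq:constants}.

(i) The matrix $\diag\{b''(X\beta)\}$ differs from $\frac12(c_0^{-1}+c_0)I$ by at most $\frac12(c_0^{-1}-c_0)$ in norm. Hence $\omega\le\nu/c_0+\frac12(c_0^{-1}-c_0)M$, and
\[
\rho\le r+1.06\,(c_0^{-2}-1)<0.35<0.4c_0^4 .
\]

(ii) Principal submatrices of $H(\beta)$ of order at most $2s$ have their spectra in $[0.81,1.23]$. Subtracting $1.02I$ leaves off-diagonal blocks unchanged, so $\omega\le0.21$. Hence $\rho\le0.21/0.81<0.26<0.4c_0^4$.

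(iii) Here $\rho\le\nu/m=c_0^2r<c_0^4/\sqrt8<0.4c_0^4$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

We construct two false variables that are orthogonal to the true one, yet more correlated with $\mathbb{E}y$ than it is. Each of them then proposes the other as its replacement.

\paragraph{The model.}
Let $b(\theta)=\theta^2/2+100\log\cosh\theta$. In this exponential family, the response is the sum of an $N(\theta,1)$ variable and $100$ signs of mean $\tanh\theta$, all independent. So (A2) holds. Since $1\le b''\le101$ and $|b'''|\le200$, (A1) holds with $c_0=1/200$.

Let $w=(1,\ldots,1,-100)\in\mathbb{R}^{101}$. In $\mathbb{R}^{202}$ put
\[
v_1=(w,w)/10,\qquad v_2=\sqrt2\,(\mathbf 1_{101},0),\qquad v_3=\sqrt2\,(0,\mathbf 1_{101}).
\]
These vectors are orthogonal and have squared norm $202$. For $N$ a power of two, let $h_1=\mathbf 1_N,h_2,\ldots,h_N$ be the orthogonal $\pm1$ columns of a Hadamard matrix. Set $n=202N$, $p=N+2$, $\beta^*=10e_1$, and
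\[
X_j=h_1\otimes v_j\quad(1\le j\le3),\qquad X_{j+2}=h_j\otimes\mathbf 1_{202}\quad(2\le j\le N).
\]
Then $G=I$, so $m_s=M_s=1$ and we may take $\nu_s=0$ for all $s$. This gives (A3), and also (A4), with $C_1=0$ and $C_2=c_0/2$. Assumption (A8) holds with $c_3=10$. Choose any $\tau_s$ and $s_{\max}$ satisfying (A6) and (A7). Then (A5) holds for all $s\le s_{\max}$, because $\vartheta=10$ and $p\le n$.

\paragraph{The run of size one.}
Let $t_j=X_j^\top y/n=-\nabla_jL(0)$. From $b'(\theta)=\theta+100\tanh\theta$ we obtain
\[
\mathbb{E}t_1=\frac{10\{b'(1)+b'(100)\}}{101}=27.4\ldots,\qquad
\mathbb{E}t_2=\mathbb{E}t_3=\frac{100\,b'(1)-b'(100)}{101\sqrt2}=52.6\ldots,
\]
and $\mathbb{E}t_j=0$ for $j\ge4$. By \eqref{eq:hoeffding}, with probability at least $1-2p\exp(-c_4n/4)\to1$,
\[
t_2,t_3\ge52\qquad\text{and}\qquad|t_j|\le28\quad\text{for all }j\notin\{2,3\}.
\]
On this event the run of size one starts at $\{2\}$ or $\{3\}$.

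Let $\bh$ be the fit on $\{2\}$. The column $X_2$ takes only the values $0$ and $\sqrt2$, and $b'(0)=0$. So $b'(X\bh)$ is a multiple of $X_2$, and $d_j=-t_j$ for every $j\ne2$. On the rows where $X_2$ vanishes, the Hessian weight is $b''(0)=101$. These rows carry all of $\|X_3\|^2$, and half of $\|X_j\|^2$ for each $j\notin\{2,3\}$. For such $j$,
\[
\zeta_3\ge\frac{52^2}{101}>\frac{2\cdot28^2}{101}\ge\zeta_j .
\]
The only candidate from $\{2\}$ is therefore $\{3\}$. By symmetry, the only candidate from $\{3\}$ is $\{2\}$. Hence $\hat\A_1\ne\{1\}=\A^*$. Every other $\hat\A_s$ has at least two elements, so ABESS does not return $\A^*$. \qed

\section{Conclusion and Discussion}\label{sec:conclusion}

The consistency of ABESS rests on two facts about the oracle estimator. It minimizes the information criterion over all sparse vectors, and splicing at the true size cannot stop anywhere else. The first fact needs no bound on correlations beyond (A3). The second needs one, and outside linear models a bound on the Gram matrix alone can be insufficient.

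Two questions about the hypotheses remain. Assumptions (A1)--(A8) suffice for $c_0\ge0.97$ and do not suffice for $c_0=1/200$; we have not optimized either constant. We also do not know whether the requirement $k_{\max}=s$ can be removed from (A9b). The iteration counts and complexity bounds of \citet{zhu2023} are separate statements and are not treated here.

\end{document}
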